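# Necessary and Sufficient Conditions for Central Limit Theorems for Global Measures of Accuracy of Splines

Claude

*Autonomous unpublished manuscript*

We study $L_p$-norms, $1\le p<\infty$, of the stochastic part of a smoothing spline of any order. The design is evenly spaced, the errors are i.i.d. with finite variance, and the bandwidth satisfies $h\to0$, $nh\to\infty$. We find a tail condition that is necessary and sufficient for asymptotic normality with the usual scaling and a suitable centering. Regularly varying tails that violate it produce stable components in the limit. Apart from an exceptional class of error laws, we also determine when the usual explicit centering is valid (for $p>2$, simultaneously for two proportional smoothing parameters). The proofs split the norm into an asymptotically normal term and an independent sum over the large errors.

## 1. INTRODUCTION

Consider the regression model
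$$y_i=g(x_i)+\xi_i,\qquad x_i=i/n,\quad 1\le i\le n,$$
in which the errors are independent copies of a random variable $\xi$ with
$$E\xi=0,\qquad E\xi^2=1. \tag{1.1}$$
No further moment is assumed. Other intervals and other variances reduce to this case by rescaling. For an integer $q\ge1$, the smoothing spline $g_n$ minimizes
$$\lambda\int_0^1(u^{(q)}(t))^2dt+\frac1n\sum_{i=1}^n(y_i-u(x_i))^2, \tag{1.2}$$
where $\lambda=\lambda(n)>0$. The cubic spline corresponds to $q=2$. We write
$$g_n(t)=\frac1n\sum_{i=1}^nG_n(t,x_i)y_i,\qquad \hat g_n(t)=\frac1n\sum_{i=1}^nG_n(t,x_i)\xi_i .$$
The bandwidth, the effective local sample size and the equivalent kernel (Silverman [17]) are
$$h=\lambda^{1/(2q)},\qquad N=nh,\qquad K(u)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{ius}}{1+s^{2q}}\,ds .$$

Our subject is the limit distribution of
$$I_n(p)=\int_0^1|\hat g_n(t)+u_n(t)|^pw(t)\,dt,\qquad 1\le p<\infty .$$
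Here $w\ge0$ is bounded and measurable, $\int w>0$, and $u_n$ is a measurable non-random function. The choice $u_n=0$ gives the stochastic error, and the bias $u_n=Eg_n-g$ gives the total error. Put $r_n=N^{1/2}u_n$ and
$$H_n=h^{-1/2}N^{p/2}I_n(p). \tag{1.3}$$

Let $Z$ be standard normal, and let $\Gamma$ be the stationary Gaussian process obtained by convolving $K$ with white noise. Define
$$D^2=\int K^2,\qquad \kappa_j=\int K^j,\qquad \psi(y)=E|DZ+y|^p,$$
$$m_n=\int_0^1\psi(r_n(t))w(t)\,dt,\qquad \theta_n^2=\frac1h\operatorname{var}\int_0^1|\Gamma(t/h)+r_n(t)|^pw(t)\,dt .$$
If $r_n=0$, then $m_n=m_*=\psi(0)\int w$ and, as $h\to0$,
$$\theta_n^2\to\theta_*^2=\int_0^1 w^2\int_{-\infty}^\infty\operatorname{cov}(|\Gamma(0)|^p,|\Gamma(u)|^p)\,du .$$

For cubic splines, Horváth [10] proved that
$$(H_n-h^{-1/2}m_n)/\theta_n\xrightarrow{\mathscr D}N(0,1), \tag{1.4}$$
with an asymptotically equivalent expression for $\theta_n$. He assumed that $h\to0$, that $r_n$ is bounded and varies slowly on the scale $h$, and that
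$$E|\xi|^\nu<\infty,\qquad n^{1/\nu-1/2}=O(h)\qquad\text{for some }\nu>\max(3,2p-2). \tag{1.5}$$
His proof uses strong approximation and the central limit theorem of Csörgő and Horváth [4].

The later results known to us for general $p$ concern kernel and histogram type estimators. Beirlant and Mason [1] and, for $p=1$, Giné, Mason, and Zaitsev [7] developed Poissonization methods. With these methods Lee, Song, and Whang [11] treated one-sided $L_p$-functionals in random design regression, assuming moments of order $2p+2$ and, in dimension one, $nh^2\to\infty$. Lopuhaä and Musta [12] work under a strong embedding hypothesis. For $p=2$ one can use the theory of quadratic forms (de Jong [5]), and Shang and Cheng [16] obtained limit laws for global likelihood ratio statistics of splines. These works give sufficient conditions for normality. We look for exact ones.

We use two assumptions.

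A1. $h\to0$ and $N\to\infty$.

A2. $\sup_n\sup_{0\le t\le1}|r_n(t)|<\infty$.

Writing $E[X;A]=E(X1_A)$, we set
$$b_n=N^{1/2}h^{-1/(2p)},\qquad L_n(k)=nE\big[\min(1,|\xi/b_n|^k);\,|\xi|>N^{1/2}\big].$$
A single error of size $b_n$ changes $H_n$ by an amount of order one.

**THEOREM 1.** *Assume* A1 *and* A2. *There are constants $c_n$ such that*
$$(H_n-c_n)/\theta_n\xrightarrow{\mathscr D}N(0,1) \tag{1.6}$$
*if and only if $L_n(2p)\to0$. In that case $c_n$ can be taken to be the expectation of $H_n$ computed with the errors $\xi_i1\{|\xi_i|\le b_n\}$.*

Since $L_n(2p)\le N^{1-p}E[|\xi|^{2p};|\xi|>N^{1/2}]$, the condition holds throughout the range A1 when $E|\xi|^{2p}<\infty$. For $p=1$ it therefore always holds. The next result describes the transition at which it fails.

**THEOREM 2.** *Assume* A1, A2, *and $\theta_n\to\theta$. Let $P(|\xi|>x)$ be regularly varying with index $-\alpha$, $2\le\alpha<2p$. Suppose that $nP(|\xi|>d_n)\to1$ and $d_n/b_n\to\gamma\in[0,\infty]$. Then, for suitable constants $c_n$,*
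$$H_n-c_n\xrightarrow{\mathscr D}\theta Z+\gamma^pS\quad(\gamma<\infty),\qquad (b_n/d_n)^p(H_n-c_n)\xrightarrow{\mathscr D}S\quad(\gamma=\infty).$$
*Here $S$ is independent of $Z$ and stable with index $\alpha/p$. Its Lévy measure is carried by $(0,\infty)$ and gives mass $x^{-\alpha/p}\|K\|_p^\alpha\int w^{\alpha/p}$ to $(x,\infty)$.*

For testing one wants the explicit centering in (1.4). Let
$$\delta_n=E[\xi^2\min(1,\xi^2/N)],\qquad \rho_n=N^{-1/2}E[\xi^3;|\xi|\le N^{1/2}].$$
Such quantities govern the exact rate in the classical central limit theorem (see Hall [9]). The relevant condition is
$$\delta_n=o(h^{1/2})\quad\text{and}\quad L_n(p)\to0. \tag{1.7}$$
For $p\le2$ the first half implies the second, because $L_n(p)\le h^{-1/2}\delta_n$. We call the law of $\xi$ *exceptional* if $E\xi^4<\infty$ and
$$3D^2\kappa_4(E\xi^4-3)+(p-4)\kappa_3^2(E\xi^3)^2=0. \tag{1.8}$$

**THEOREM 3.** *Assume* A1 *and $r_n=0$. Then* (1.7) *implies* (1.4). *Moreover:*

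(i) *If $1\le p<2$ and the law is not exceptional, then* (1.4) *holds if and only if $\delta_n=o(h^{1/2})$.*

(ii) *If $p>2$ and the law is not exceptional, then* (1.4) *holds for both $\lambda(n)$ and $2\lambda(n)$ if and only if* (1.7) *holds.*

(iii) *If $p=2$, then, for every law satisfying* (1.1), (1.4) *holds if and only if*
$$nh^{1+1/(4q)}\to\infty\quad\text{and}\quad nE\min(\xi^2/b_n^2,\ \xi^4/b_n^4)\to0 .$$

(iv) *If $\xi$ is normal, then, for every $p$,* (1.4) *holds if and only if $nh^{1+1/(4q)}\to\infty$.*

For non-normal exceptional laws and $p\ne2$ we prove only the sufficiency of (1.7). In (ii) the second smoothing parameter is used to rule out cancellation between terms of opposite signs. Theorem 1 has neither restriction.

In the presence of a shift, skewness matters at first order.

**THEOREM 4.** *Assume* A1, A2, *and* (1.7). *If $\rho_n=o(h^{1/2})$, then* (1.4) *holds. If $\liminf|\int_0^1\psi'''(r_n(t))w(t)\,dt|>0$, this condition on $\rho_n$ is also necessary.*

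The smoothing parameter may also depend on the data.

**THEOREM 5.** *Assume* A1, A2, *and $L_n(2p)\to0$, where $u_n$ is either zero or the bias. Let $\hat\lambda$ be random, with $\hat\lambda/\lambda\to1$ in probability. Then* (1.6) *holds when $H_n$ and the truncated mean $c_n$ are evaluated at $\hat\lambda$, with $b_n$ and $\theta_n$ unchanged. If* (1.7) *holds, and in the case of the bias also $\rho_n=o(h^{1/2})$, then* (1.4) *holds with $H_n$, $h$, and $m_n$ evaluated at $\hat\lambda$.*

Theorem 4 contains both theorems of [10]. Indeed, suppose that (1.5) holds with any $\nu>2$. Then $nh^2\to\infty$ and $N^{1-\nu/2}=O(h^2)$, so
$$\delta_n+|\rho_n|=O(N^{-1/2}+N^{1-\nu/2})=o(h^{1/2}),\qquad L_n(p)\le nP(|\xi|>N^{1/2})=O(h).$$

The gain is substantial even for light tails. While (1.5) forces $nh^2\to\infty$, condition (1.7) is equivalent to $nh^{3/2}\to\infty$ when $E|\xi|^{\max(4,p)}<\infty$. For cubic splines with normal errors and $r_n=0$, the exact condition is $nh^{9/8}\to\infty$. For the customary cubic choice $\lambda\asymp n^{-4/9}$, the single assumption $E|\xi|^{9/4}<\infty$ gives $\delta_n+|\rho_n|=O(h)$ and $nP(|\xi|>N^{1/2})\to0$. Under A2 it therefore yields (1.4) for every $p$, whereas the number of moments in (1.5) grows with $p$.

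## 2. PROOFS

Throughout, A1 and A2 are in force and $n$ is large. The positive constants $c,C$ may change from line to line but do not depend on $n$ or $t$. We extend $w$ by zero and put
$$a_i(t)=(h/n)^{1/2}G_n(t,x_i),\qquad \sigma_n^2(t)=\sum_ia_i^2(t),\qquad d(t)=\min(t,1-t)/h .$$
Thus $N^{1/2}\hat g_n=\sum a_i\xi_i$. By the residue theorem, $K$ is a finite combination of decaying complex exponentials in $|u|$, so it is Lipschitz. Its Fourier transform $\hat K(s)=(1+s^{2q})^{-1}$ is positive, so $|K|\le K(0)$ and $\kappa_3>0$.

We begin with the weights. Related estimates appear in Silverman [17], Nychka [13], and Eggermont and LaRiccia [6], and related Fourier formulas in Schwarz and Krivobokova [15]. We need the exact discretization error, so we give a proof. The exponential weighting in it is the device of Combes and Thomas [3].

**LEMMA 1.** *Uniformly in $i$ and $t$,*
$$|a_i(t)|\le CN^{-1/2}e^{-c|t-x_i|/h}, \tag{2.1}$$
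$$|N^{1/2}a_i(t)-K((t-x_i)/h)|\le C(N^{-1}+e^{-cd(t)}), \tag{2.2}$$
$$|\sigma_n^2(t)-D^2|\le C(N^{-2q}+e^{-cd(t)}). \tag{2.3}$$
*There is a constant $c_q>0$ such that*
$$\int_0^1(\sigma_n^2-D^2)w=-(c_q+o(1))N^{-2q}\int_0^1 w+O(h). \tag{2.4}$$

*Proof.* For $\Omega=[0,1/h]$ or $\Omega=\mathbb R$, consider on the Sobolev space $H^q(\Omega)$ the form
$$\mathcal E_\Omega(f,\varphi)=\int_\Omega f^{(q)}\varphi^{(q)}+\frac1N\sum_if(i/N)\varphi(i/N),$$
where $1\le i\le n$ or $i\in\mathbb Z$, respectively. On the cell $[(i-1)/N,i/N]$, each of $\int f^2$ and $N^{-1}f^2(i/N)$ is at most twice the other plus $2N^{-2}\int (f')^2$. Together with the interpolation inequality $\|f\|_{H^q}^2\le C\int(f^2+(f^{(q)})^2)$, this gives $\mathcal E_\Omega(f,f)\asymp\|f\|^2_{H^q}$ uniformly for large $N$. Let $R$ and $R_\infty$ be the reproducing kernels of the two forms. Rescaling (1.2) shows that $a_i(t)=N^{-1/2}R(t/h,i/N)$.

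Let $\omega$ be smooth and bounded, with derivatives of orders $1,\dots,q$ bounded by a sufficiently small constant. Leibniz's rule gives $\mathcal E_\Omega(e^{-\omega}f,e^\omega f)\ge c\|f\|_{H^q}^2$. For $f=e^\omega R(\cdot,v)$ the left side equals $e^{\omega(v)}f(v)$, so Sobolev's inequality yields
$$\|e^\omega R(\cdot,v)\|_{H^q}\le Ce^{\omega(v)}.$$
The same holds for $R_\infty$. Take $\omega=\omega_0/(1+\epsilon\omega_0)$ with $\omega_0(u)=c(1+(u-v)^2)^{1/2}$, and let $\epsilon\downarrow0$. It follows that the $H^q$-norm of either kernel on $\{|u-v|\ge d\}$ is at most $Ce^{-cd}$, and that both kernels are bounded by $Ce^{-c|u-v|}$. This proves (2.1).

Now let $\Omega=[0,1/h]$, $u=t/h$, and $f=R(\cdot,u)-R_\infty(\cdot,u)|_\Omega$. Extend $f$ to $\tilde f\in H^q(\mathbb R)$ with comparable norm. By the reproducing properties,
$$\mathcal E_\Omega(f,f)=\mathcal E_{\mathbb R}(R_\infty(\cdot,u),\tilde f)-\mathcal E_\Omega(R_\infty(\cdot,u),f)\le Ce^{-cd(t)}\|f\|_{H^q}.$$
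Put $K_N=R_\infty(\cdot,0)$. Invariance under shifts by $1/N$ then gives
$$|N^{1/2}a_i(t)-K_N((t-x_i)/h)|\le Ce^{-cd(t)}. \tag{2.5}$$

Taking Fourier transforms in the equation $\mathcal E_{\mathbb R}(K_N,\varphi)=\varphi(0)$, we get $s^{2q}\hat K_N(s)+P(s)=1$, where $P(s)=N^{-1}\sum_jK_N(j/N)e^{-isj/N}$. The function $P$ has period $2\pi N$, and Poisson summation gives $P(s)=\sum_k\hat K_N(s+2\pi Nk)$. Solving these two equations, we find for almost all $s$
$$\hat K_N(s)=\frac1{1+s^{2q}(1+\Sigma_N(s))},\qquad \Sigma_N(s)=\sum_{k\ne0}(s+2\pi Nk)^{-2q}.$$
Hence $0\le\hat K_N\le\hat K$, and $\hat K-\hat K_N\le CN^{-2q}\hat K$ for $|s|\le\pi N$. So $\sup|K_N-K|\le CN^{1-2q}$, and (2.2) follows from (2.5).

The same bounds give $0\le N^{2q}(\hat K^2-\hat K_N^2)\le C\hat K$ on the whole line. For fixed $s$, $N^{2q}\Sigma_N(s)$ tends to a positive constant. By dominated convergence,
$$N^{2q}(D^2-\|K_N\|_2^2)\to c_q>0 .$$
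By (2.1) and (2.5), $\sigma_n^2(t)$ differs by $O(e^{-cd(t)})$ from the periodic function
$$\frac1N\sum_{j\in\mathbb Z}K_N^2(t/h-j/N)=\|K_N\|_2^2+\frac1{2\pi}\sum_{k\ne0}(\hat K_N*\hat K_N)(2\pi Nk)\,e^{2\pi iknt}.$$
The $k$th coefficient is $O((N|k|)^{-2q})$. This gives (2.3), and the Riemann–Lebesgue lemma applied to $w$ gives (2.4). ∎

We record some inequalities. Let $e_i$ be independent copies of $e$, let $k\ge2$, and let $A$ be a set of indices with $|t-x_i|\ge dh$ for $i\in A$. Rosenthal's inequality [14] and (2.1) give
$$\Big\|\sum_{i\in A}a_i(t)e_i\Big\|_k\le C_k\exp(-cd)\big\{N^{1/2}|Ee|+\|e\|_2+N^{1/k-1/2}\|e\|_k\big\}, \tag{2.6}$$
and the same holds with $|a_i|$ in place of $a_i$. By Hölder's inequality,
$$\big\||X|^p-|X'|^p\big\|_2\le p\|X-X'\|_{2p}(\|X\|_{2p}+\|X'\|_{2p})^{p-1}. \tag{2.7}$$
For real $v_i$ put $W=\sum|v_i|$ and $W'=W-\max|v_i|$. Comparing both terms on the left with $\max|v_i|^p$, we obtain
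$$\Big|\big|\textstyle\sum v_i\big|^p-\sum|v_i|^p\Big|\le(p+1)W^{p-1}W'. \tag{2.8}$$
In particular,
$$\big||x+z|^p-|x|^p-|z|^p\big|\le C(|x|^{p-1/2}|z|^{1/2}+|x|^{1/2}|z|^{p-1/2}). \tag{2.9}$$

The next lemma takes the place of strong approximation. It shows that, after centering, a pointwise approximation needs no rate. The $j$th block of indices is $\{i:(j-1)h<x_i\le jh\}$.

**LEMMA 2.** *Let $U(t)$ be a measurable function of $t$ and of independent random vectors indexed by $1\le i\le n$. Let $U^j(t)$ result from replacing the vectors in the $j$th block by independent copies. If*
$$\|U(t)\|_2\le\varepsilon\quad\text{and}\quad\|U(t)-U^j(t)\|_2\le Ce^{-c|t/h-j|}$$
*for all $t$ and $j$, then $\operatorname{var}(h^{-1/2}\int_0^1Uw)\le C\varepsilon^{3/2}$.*

*Proof.* The two bounds imply $\|U(t)-U^j(t)\|_2\le C\varepsilon^{3/4}e^{-c|t/h-j|/4}$. The Efron–Stein inequality (see [18]) and Minkowski's inequality bound the variance by
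$$\frac1{2h}\sum_j\Big(\int_0^1\|U(t)-U^j(t)\|_2\,w(t)\,dt\Big)^2\le C\varepsilon^{3/2},$$
since there are at most $2/h$ blocks. ∎

We now separate small and large errors. Let $\zeta_i=\xi_i1\{|\xi_i|>N^{1/2}\}$. If $\zeta_i=0$, let $\eta_i=\xi_i$. Otherwise let $\eta_i$ be an independent draw from the law of $\xi$ given $|\xi|\le N^{1/2}$. The conditional law of $\eta_i$ given $\zeta_i$ is the same in both cases, so *the families $(\eta_i)$ and $(\zeta_i)$ are independent*.

By (1.1), $N^{1/2}E\eta_1\to0$, $E\eta_1^2\to1$, and $\eta_1^2$ is uniformly integrable in $n$. Set
$$Y(t)=\sum_ia_i(t)\eta_i+r_n(t),\qquad T_n=h^{-1/2}\int_0^1(|Y|^p-E|Y|^p)w .$$
Since $|\eta_i|\le N^{1/2}$, (2.6) gives $\|Y(t)\|_k\le C_k$ for every $k$.

**LEMMA 3.** *We have $c\le\theta_n\le C$ and $T_n/\theta_n\xrightarrow{\mathscr D}N(0,1)$.*

*Proof.* Define $Y_A$ and $T_{n,A}$ by retaining in $Y(t)$ only the indices with $|t-x_i|\le Ah$. By (2.6) and (2.7),
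$$\big\||Y(t)|^p-|Y_A(t)|^p\big\|_2\le Ce^{-cA}.$$
The same inequalities verify the resampling hypothesis of Lemma 2, so $\operatorname{var}(T_n-T_{n,A})\le Ce^{-cA}$. Taking $A=|u|/3$, we also see that the covariance in
$$\operatorname{var}T_n=\int_{-\infty}^\infty\int_0^1\operatorname{cov}(|Y(t)|^p,|Y(t+uh)|^p)\,w(t)w(t+uh)\,dt\,du \tag{2.10}$$
is $O(e^{-c|u|})$. The same formula and bound hold for $\theta_n^2$, with $\Gamma(t/h)+r_n(t)$ in place of $Y(t)$. Thus $\theta_n\le C$.

Fix $t\in(0,1)$ and $u$. By Lemma 1 and Lindeberg's theorem, the values of $Y-r_n$ at $t$ and $t+uh$ converge jointly in distribution to $(\Gamma(0),\Gamma(u))$. All moments are bounded and so is $r_n$. Hence the difference of the two covariances tends to zero, and $\operatorname{var}T_n-\theta_n^2\to0$ by dominated convergence.

The function $\psi''$ is continuous and positive, being the convolution of a normal density with the positive measure $(|x|^p)''$. The projection of $|\Gamma(u)+r|^p$ on the second Wiener chaos is $\frac12\psi''(r)(\Gamma^2(u)-D^2)$. Therefore
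$$\theta_n^2\ge c\iint\operatorname{cov}(\Gamma(0),\Gamma(u))^2\,w(t)w(t+uh)\,dt\,du .$$
The right side has a positive limit, since translation is continuous in $L_1$.

Finally, splitting $[0,1]$ at the multiples of $h$ writes $h^{-1/2}T_{n,A}$ as a sum of $\lceil1/h\rceil$ centered, $\lceil2A+2\rceil$-dependent variables with bounded fourth moments. For large fixed $A$ its variance is of exact order $1/h$. Such a sum is asymptotically normal (Berk [2]). Letting $n\to\infty$ and then $A\to\infty$ completes the proof. ∎

Formula (2.10) for $\theta_n^2$ and the continuity of translation also show that $\theta_n\to\theta_*$ when $r_n=0$. In the same way, $\theta_n^2$ is equivalent to the variance in [10] under the assumptions made there.

For a level $B=B_n\ge b_n$, define
$$\ell_n(B)=nE[\min(1,|\xi/B|^{2p});|\xi|>N^{1/2}],\qquad \beta=(b_n/B)^p,\qquad M=\max_i|\xi_i|/B,$$
$$\bar\xi_i=\xi_i1\{|\xi_i|\le B\},\qquad\bar\zeta_i=\zeta_i1\{|\xi_i|\le B\},\qquad \mu_k=N^{1-k/2}E[|\xi|^k;N^{1/2}<|\xi|\le B].$$
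Let $\bar X=\sum a_i\bar\xi_i$, and let $\bar H_n$ be $H_n$ computed from the $\bar\xi_i$. Put
$$w_i=\frac1h\int_0^1|N^{1/2}a_i(t)|^pw(t)\,dt .$$
Lemma 1 and the continuity of translation give
$$\max_iw_i\le C,\qquad\int_0^1\big|w_{\lceil nx\rceil}-\|K\|_p^pw(x)\big|\,dx\to0 . \tag{2.11}$$

The following decomposition is the main step.

**LEMMA 4.** *If $\ell_n(B)=O(1)$, then*
$$\beta(H_n-E\bar H_n)=\beta T_n+J_n+(1+M^p)\,o_P(1),$$
*where $J_n=\sum_iw_i(|\zeta_i/B|^p-E|\bar\zeta_i/B|^p)$ is independent of $T_n$.*

*Proof.* By (1.1), $\mu_k\to0$ for $0\le k\le2$. Also $\beta^2\mu_{2p}\le\ell_n(B)$. Interpolating between $\mu_0$ and $\mu_{2p}$ gives $\beta^2\mu_k\to0$ for $0\le k<2p$. Put
$$v_i=a_i(t)\bar\zeta_i,\qquad V=\sum v_i,\qquad W=\sum|v_i|,\qquad V_0=\sum a_i(t)\eta_i1\{\zeta_i\ne0\}.$$
Then $\bar X+r_n=Y+V-V_0$. From (2.6) and $NP(|\xi|>N^{1/2})\to0$ we get, uniformly in $t$,
$$\|V_0\|_{2p}\to0,\qquad\beta^2EW^{2p}\le C,\qquad\beta^2EW^k\to0\quad(0<k<2p). \tag{2.12}$$

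We claim that
$$U(t)=\beta\Big(|Y+V-V_0|^p-|Y|^p-\sum|v_i|^p\Big)$$
tends to zero in $L_2$, uniformly in $t$. By (2.7) and (2.12), deleting $V_0$ changes $U$ by $o(1)$ in $L_2$. By (2.9) and the independence of $Y$ and $V$,
$$\beta^2E(|Y+V|^p-|Y|^p-|V|^p)^2\le C\beta^2(EW+EW^{2p-1})\to0 .$$
Let $W_i=W-|v_i|$. This variable is independent of $v_i$ and is at least $W'$. By (2.8),
$$\Big(|V|^p-\sum|v_i|^p\Big)^2\le C\big(W'\max|v_i|^{2p-1}+(W')^{2p}\big)\le C\sum_i\big(|v_i|^{2p-1}W_i+|v_i|W_i^{2p-1}\big).$$
The expectation is at most $C(\mu_{2p-1}EW+\mu_1EW^{2p-1})=o(\beta^{-2})$. This proves the claim.

By (2.6), the contribution of the $j$th block to any of $Y,V,V_0,W$ has $L_{2p}$-norm at most $C\beta^{-1/p}e^{-c|t/h-j|}$. Using (2.7), and $\sum|v_i|^p\le(\sum|v_i|)^p$ within the block, we see that $U$ satisfies the resampling hypothesis of Lemma 2. With $\Lambda=B/N^{1/2}$ we have $\beta h^{-1/2}=h^{-1}\Lambda^{-p}$. Lemma 2 therefore gives
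$$\beta(\bar H_n-E\bar H_n)=\beta T_n+\sum_iw_i(|\bar\zeta_i/B|^p-E|\bar\zeta_i/B|^p)+o_P(1). \tag{2.13}$$

It remains to restore the errors with indices in $\mathcal B=\{i:|\xi_i|>B\}$. Note that $E|\mathcal B|\le\ell_n(B)\le C$. Write $x=(\bar X+r_n)/\Lambda$ and $e_i(t)=\exp(-c|t-x_i|/h)$, so that $|a_i\xi_i|\le CM\Lambda e_i$. If $\mathcal B$ is not empty, then $M>1$, and (2.8) and (2.9) give
$$\Big|\beta(H_n-\bar H_n)-\sum_{i\in\mathcal B}w_i|\xi_i/B|^p\Big|\le CM^p|\mathcal B|^p\,\Xi,$$
where
$$\Xi=\frac1h\int_0^1\Big\{\sum_{i\in\mathcal B}e_i^{1/2}(|x|^{1/2}+|x|^{p-1/2})+\sum_{i,j\in\mathcal B,\ i\ne j}(e_ie_j)^{1/2}\Big\}dt .$$
Given $i\in\mathcal B$, the sum $\bar X$ involves only the other indices. By (2.6), the conditional $L_{2p}$-norm of $x(t)$ is at most $C\beta^{-1/p}/\Lambda=Ch^{1/(2p)}$. Hence
$$E\Xi\le Ch^{1/(4p)}+Ch^{-1}N^2P(|\xi|>B)^2\le C(h^{1/(4p)}+h)\to0 .$$
Together with (2.13) this proves the lemma. ∎

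*Proof of Theorem 1.* Suppose that $L_n(2p)\to0$, and take $B=b_n$. Then $P(M>1)\to0$, and the centered sum in (2.13) has variance at most $CL_n(2p)$. Lemmas 3 and 4 give (1.6) with $c_n=E\bar H_n$.

Conversely, suppose that (1.6) holds and that $L_n(2p)\ge\varepsilon$ along a subsequence, where $0<\varepsilon<1/2$. We work along this subsequence. The function $\ell_n$ is continuous and vanishes at infinity, so we can choose $B\ge b_n$ with $\ell_n(B)=\varepsilon$. By (2.11) there is $a\in(0,1)$ such that $w_i\ge a$ for at least $an$ indices.

We first show that $M=O_P(1)$. By Lemma 4 and (1.6),
$$\beta(E\bar H_n-c_n)+\sum_{i\in\mathcal B}w_i|\xi_i/B|^p=O_P(1)+M^po_P(1).$$
The event $\{M\le1\}$ has probability at least $1/2$, and the sum vanishes on it. So the deterministic first term is bounded. Let $i^*$ be the index of the largest $|\xi_i|$, with ties broken at random. It is uniformly distributed and independent of $M$. For $A>1$ we obtain
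$$aP(M>A)\le P(M>A,\ w_{i^*}\ge a)\le P\big(M>A,\ aM^p\le O_P(1)+M^po_P(1)\big).$$
The upper limit in $n$ of the right side tends to zero as $A\to\infty$. Thus $M=O_P(1)$, and the remainder in Lemma 4 is $o_P(1)$.

The characteristic functions of $\beta(H_n-c_n)$ and of $\beta T_n$ both equal $\exp(-s^2\beta^2\theta_n^2/2)+o(1)$, which stays away from zero. By independence, $|Ee^{isJ_n}|\to1$ for every $s$. Put $Q_i=w_i|\zeta_i/B|^p$ and let $Q_i'$ be an independent copy. Since $P(Q_i=0)\ge1/2$,
$$|Ee^{isQ_i}|^2=E\cos s(Q_i-Q_i')\le1-E(1-\cos sQ_i).$$
Hence $\sum_iE(1-\cos sQ_i)\to0$. For $0\le s\le1$ this sum is at most $C\varepsilon$. Integrating over $s$ and using $\int_0^1(1-\cos sy)\,ds\ge c\min(1,y^2)$, we get $\sum_iE\min(1,Q_i^2)\to0$. But this sum is at least $a^3\ell_n(B)=a^3\varepsilon$, a contradiction. ∎

*Proof of Theorem 2.* By Karamata's theorem, $E\min(1,|\xi/x|^{2p})\sim CP(|\xi|>x)$ as $x\to\infty$. If $\gamma=0$, then $L_n(2p)\to0$ and Theorem 1 applies.

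Otherwise take $B=b_n$ if $\gamma<\infty$ and $B=d_n$ if $\gamma=\infty$, and let $\gamma_0=\lim d_n/B$. Then $\ell_n(B)=O(1)$, $M=O_P(1)$, and $B/N^{1/2}\to\infty$. For $Q_i=w_i|\zeta_i/B|^p$, regular variation and (2.11) give
$$\sum_iP(Q_i>x)\to\gamma_0^\alpha x^{-\alpha/p}\|K\|_p^\alpha\int w^{\alpha/p},\qquad\limsup_n\sum_iE\min(Q_i^2,x^2)\le Cx^{2-\alpha/p}$$
for all $x>0$. The first relation identifies the limiting Lévy measure. The second, as $x\downarrow0$, shows that there is no Gaussian component. By the convergence criterion for infinitesimal arrays [8, Section 25], $J_n$ converges after centering to $\gamma_0^pS$. Now apply Lemmas 3 and 4. ∎

We turn to the centering. In Lemmas 5 and 6 we assume $L_n(2p)\to0$ and take $B=b_n$. Put
$$\bar m_n=h^{1/2}E\bar H_n,\qquad\tau=E[\xi^2;|\xi|>b_n],\qquad\Delta=\delta_n+\mu_p .$$
Then $\Delta\to0$ and
$$\delta_n=N^{-1}E[\xi^4;|\xi|\le N^{1/2}]+\mu_2+\tau\ge c/N,\qquad \rho_n^2\le\delta_n,\qquad N^{1/2}|E\bar\xi|\le\tau .$$
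The $2p$th moments of $\bar X(t)$ are bounded. So the points with $d(t)<h^{-1/3}$ contribute $O(h^{2/3})$ to $\bar m_n$ and to $m_n$. We may therefore assume that $d(t)\ge h^{-1/3}$, and all estimates below are uniform in such $t$.

We shall use Lindeberg's replacement method. Since $|x|^p$ is not smooth and $\xi$ may be lattice valued, some preparation is needed. Choose an even smooth function $\chi$ with compact support that equals one near zero. Let $f_0=|x|^p\chi$ and $f_1=|x|^p(1-\chi)$. As $f_0''$ is a finite measure, $|\hat f_0(s)|\le C(1+s^2)^{-1}$. Define
$$s_n=\min(N,1/h)^{5/4},\qquad F(x)=f_1(x)+\frac1{2\pi}\int_{-s_n}^{s_n}\hat f_0(s)e^{isx}ds .$$
The function $F$ is even and smooth, and
$$\sup_x\big|F(x)-|x|^p\big|\le C/s_n=o(N^{-1}+h). \tag{2.14}$$

A *hybrid sum* is a sum $S=\sum a_i(t)e_i$ of independent terms in which each $e_i$ is $\bar\xi_i$ or a standard normal $Z_i$, except that at most two of the $e_i$ may be zero. We write $F_S(y)=EF(S+y)$.

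**LEMMA 5.** *For each $k\ge0$, uniformly over hybrid sums, $|F_S^{(k)}(y)|\le C_k(1+|y|)^p$ and $F_S^{(k)}\to\psi^{(k)}$ locally uniformly. Moreover, $\sup_y|F_S(y)-\psi(y)|/(1+|y|)^p\to0$.*

*Proof.* We first show that
$$|Ee^{isS}|\le\exp(-c\min(s^2,N^{1/4})),\qquad|s|\le s_n . \tag{2.15}$$
By the uniform integrability of $\bar\xi^2$, there is $\epsilon>0$ such that the characteristic functions of $\bar\xi$ and $Z$ are bounded in modulus by $e^{-s^2/4}$ for $|s|\le\epsilon$. This proves (2.15) when $|s|\max|a_i|\le\epsilon$.

In the remaining case $cN^{1/2}\le|s|\le s_n$, which forces $N\le Ch^{-5/2}$. So the right side of (2.2) is $O(1/N)$, and $\log N=o(d(t))$. The number $y=\epsilon N^{1/2}/|s|$ satisfies $\epsilon N^{-3/4}\le y\le K(0)+o(1)$. Since $K$ is Lipschitz and decays exponentially, there is an interval of length $cy$, within distance $C\log N$ of the origin, on which $y/3\le K\le2y/3$. It contains at least $cN^{1/4}$ of the points $(t-x_i)/h$. For these indices $\epsilon/4\le|sa_i|\le\epsilon$, and (2.15) follows.

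By Lindeberg's theorem, $S$ converges in distribution to $DZ$, uniformly over hybrid sums. By (2.6), $\|S\|_{2p}\le C$. In the identity
$$F_S^{(k)}(y)=Ef_1^{(k)}(S+y)+\frac1{2\pi}\int_{-s_n}^{s_n}(is)^k\hat f_0(s)e^{isy}Ee^{isS}\,ds$$
we apply uniform integrability to the first term and (2.15) to the second. This gives the bound and the local convergence. The last assertion follows because $F_S(y)$ and $\psi(y)$ both differ from $|y|^p$ by at most $C(1+|y|)^{p-1}$. ∎

For $p\ne2$ define
$$\Psi(z)=\psi(z)-\psi(0)-\tfrac12\psi''(0)z^2,\qquad\Phi(y)=\int_{-\infty}^\infty\Psi(K(u)y)\,du,$$
$$A_2=\tfrac12\psi''(0)D^2,\qquad A_4=\tfrac1{24}\psi^{(4)}(0)\kappa_4,\qquad A_6=\tfrac1{72}\psi^{(6)}(0)\kappa_3^2 .$$
The classical formula for absolute normal moments is $\psi(z)=\psi(0)\,{}_1F_1(-\frac p2;\frac12;-x)$ with $x=z^2/(2D^2)$. It gives
$$\psi^{(2j)}(0)=\psi(0)D^{-2j}\,p(p-2)\cdots(p-2j+2). \tag{2.16}$$
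By Kummer's transformation,
$$\frac{d^2\psi}{dx^2}=\tfrac13\psi(0)\,p(p-2)\,e^{-x}\,{}_1F_1\big(\tfrac{p+1}2;\tfrac52;x\big).$$
So $\Psi$ and $\Phi$, as functions of the square of their argument, are strictly concave if $p<2$ and strictly convex if $p>2$. Away from zero they have the sign of $p-2$.

Let $\phi(y)=y^4$ for $|y|\le1$ and $\phi(y)=|y|^{\max(2,p)}$ for $|y|>1$. The behavior at zero and at infinity shows that $|\Psi|\asymp|\Phi|\asymp\phi$ and $|z\Psi'(z)|\le C\phi(z)$. Also
$$\Phi(y)\sim A_4y^4\quad(y\to0),\qquad \Phi(y)\sim\|K\|_p^p|y|^p\quad(|y|\to\infty,\ p>2). \tag{2.17}$$
With $\Pi_n=NE\Phi(\bar\xi/N^{1/2})$ we therefore have
$$|\Pi_n|+\tau\asymp\Delta . \tag{2.18}$$

**LEMMA 6.** *For every $p\ge1$,*
$$\bar m_n-m_n=\rho_n\Big\{\frac{\kappa_3}6\int_0^1\psi'''(r_n)w+o(1)\Big\}+O(\Delta)+o(h^{1/2}). \tag{2.19}$$
*If $r_n=0$ and $p\ne2$, then*
$$\bar m_n-m_*=\Big\{\Pi_n-A_2\tau-\frac{3A_4}N+A_6\rho_n^2\Big\}\int_0^1w+o(\Delta+h^{1/2}). \tag{2.20}$$

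*Proof.* Let $k_n(u)=N^{1/2}a_i(t)$ when $0\le u-(t-x_i)/h<1/N$ for some $i$, and $k_n(u)=0$ otherwise. By Lemma 1, $k_n$ is bounded and $k_n\to K$ in $L_1$. In particular, $N^{1/2}\sum a_i^3\to\kappa_3$ and $N\sum a_i^4\to\kappa_4$.

Let $S$ be a hybrid sum with at most one zero term, and let $I$ be the set of indices at which it uses $\bar\xi_j$. Replace these variables by the $Z_j$, one at a time, and call the final sum $S^\circ$. For $k\in\{0,3\}$ and bounded $y$, the $j$th step contributes
$$EF_{S'}^{(k)}(y+a_j\bar\xi)-EF_{S'}^{(k)}(y+a_jZ)$$
to $F_S^{(k)}(y)-F_{S^\circ}^{(k)}(y)$, where $S'$ is a hybrid sum.

We expand in $z=a_j\bar\xi$, using Lemma 5. On $\{|\xi|\le N^{1/2}\}$ we go to third order, with remainder $O(z^4)$. On the complement we go to second order, with remainder $O(z^2+|z|^p)$. The normal term is expanded to third order, with expected remainder $O(a_j^4)$. Summed over $j$, the remainders are $O(\Delta)$, and the differences of the first and second order terms are $O(\tau)$. Hence
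$$F_S^{(k)}(y)-F_{S^\circ}^{(k)}(y)=\frac{\rho_n}6\,\psi^{(k+3)}(y)\,N^{1/2}\sum_{j\in I}a_j^3+o(|\rho_n|)+O(\Delta). \tag{2.21}$$
Taking $k=0$, $S=\bar X(t)$, $y=r_n(t)$, and using (2.3) and (2.14), we get (2.19).

For (2.20), let $F_i=F_{S_i}$ with $S_i=\sum_{j<i}a_j\bar\xi_j+\sum_{j>i}a_jZ_j$. Then
$$EF(\bar X)-EF(\sigma_nZ)=\sum_iE\{F_i(a_i\bar\xi)-F_i(a_iZ)\}.$$
Apply Taylor's formula and Lemma 5 to $F_i-\psi$. Since $\psi'(0)=\psi'''(0)=0$, we obtain for $z=a_i\bar\xi$
$$F_i(z)=F_i(0)+F_i'(0)z+\tfrac12F_i''(0)z^2+\tfrac16F_i'''(0)z^31\{|\xi|\le N^{1/2}\}+\Psi(z)+\varepsilon_i .$$
Here, uniformly, $\varepsilon_i=o(1)z^4$ on $\{|\xi|\le N^{1/2}\}$ and $\varepsilon_i=o(1)(z^2+|z|^p)$ elsewhere. So $\sum E|\varepsilon_i|=o(\Delta)$. Likewise
$$EF_i(a_iZ)=F_i(0)+\tfrac12F_i''(0)a_i^2+\big(\tfrac18\psi^{(4)}(0)+o(1)\big)a_i^4 .$$

We now sum the differences over $i$. The linear terms give $o(\tau)$, the quadratic terms give $-(A_2+o(1))\tau$, and the normal quartic terms give $-(3A_4+o(1))/N$.

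For bounded $v,v'$ we have $|\Psi(vy)-\Psi(v'y)|\le C|v-v'|\phi(y)$. Therefore
$$\sum_iE\Psi(a_i\bar\xi)=NE\int\Psi(k_n(u)\bar\xi/N^{1/2})\,du=\Pi_n+o(\Delta).$$

For the cubic terms we use (2.21) with $k=3$, $y=0$, $S=S_i$. By symmetry $F_{S_i^\circ}'''(0)=0$, so these terms add up to
$$\frac{\rho_n^2}{36}\,\psi^{(6)}(0)\,N\sum_{j<i}a_i^3a_j^3+o(\rho_n^2)+O(|\rho_n|\Delta)=A_6\rho_n^2+o(\Delta).$$
Finally apply (2.3) and (2.14), and integrate over $t$. ∎

By Theorem 1 and the bounds on $\theta_n$, statement (1.4) is equivalent to
$$L_n(2p)\to0\quad\text{and}\quad\bar m_n-m_n=o(h^{1/2}). \tag{2.22}$$
Also $L_n(p)=h^{-1/2}\mu_p+nP(|\xi|>b_n)$ and $nP(|\xi|>b_n)\le L_n(2p)\le L_n(p)$. So (1.7) is equivalent to
$$L_n(2p)\to0\quad\text{and}\quad\Delta=o(h^{1/2}). \tag{2.23}$$
If $\lambda'\in[\lambda/2,2\lambda]$ and primes mark the corresponding quantities, the definitions give
$$\delta_n'\asymp\delta_n,\qquad L_n'(p)\le C(L_n(p)+h^{-1/2}\delta_n),\qquad|\rho_n'|\le C(|\rho_n|+\delta_n). \tag{2.24}$$

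*Proof of Theorem 3.* Let $p\ne2$. The expression in braces in (2.20) is $O(\Delta)$, so (2.23) implies (2.22). By (2.24), condition (1.7) also yields (1.4) for $2\lambda$.

For the converses in (i) and (ii), we know from (2.22) that $L_n(2p)\to0$. Suppose that $\Delta\ge\varepsilon h^{1/2}$ along a subsequence. Along it, (2.20) and (2.22) give
$$\Pi_n-A_2\tau-3A_4/N+A_6\rho_n^2=o(\Delta). \tag{2.25}$$
In case (ii) the same relation holds with $N$ replaced by $vN$, where $v=2^{1/(2q)}$. In that relation we may keep the truncation level $b_n$. Indeed, multiplying the level by a constant greater than one changes $\Pi_n$, $\tau$, and $\mu_p$ by at most
$$CN(b_n/N^{1/2})^pP(|\xi|>b_n)=Ch^{1/2}nP(|\xi|>b_n)=o(h^{1/2}).$$

Assume first that $E\xi^4=\infty$. Then $N\delta_n\to\infty$. For every $A>0$,
$$|\rho_n|\le AN^{-1/2}+(\delta_nE[\xi^2;|\xi|>A])^{1/2},$$
so $\rho_n^2=o(\delta_n)$. Thus (2.25) reads $\Pi_n-A_2\tau=o(\Delta)$. If $p<2$, then $\Pi_n\le0$ and $A_2>0$, which contradicts (2.18).

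If $p>2$, strict convexity gives $v\Phi(v^{-1/2}y)/\Phi(y)<1$ for $y\ne0$. By (2.17) this ratio tends to $v^{-1}$ at zero and to $v^{1-p/2}$ at infinity, so it is at most $1-c$. Subtracting the relations for $N$ and $vN$ gives $\Pi_n=o(\Delta)$, and then $\tau=o(\Delta)$. This again contradicts (2.18).

Assume next that $E\xi^4<\infty$. Then $\tau=o(1/N)$, $N\rho_n^2\to(E\xi^3)^2$, and $\Delta\asymp N^{-1}+\mu_p$. For fixed $A>1$, dominated convergence gives
$$N^2E[\Phi(\xi/N^{1/2});|\xi|\le AN^{1/2}]\to A_4E\xi^4,$$
and the range $N^{1/2}<|\xi|\le AN^{1/2}$ contributes $o(1/N)$ to $\mu_p$. If $p\le4$, the range $|\xi|>AN^{1/2}$ contributes $o(1/N)$ to both $\Pi_n$ and $\mu_p$. If $p>4$, we use (2.17) on that range and let $A\to\infty$. In both cases (2.25) becomes
$$Q/N+\|K\|_p^p\,\mu_p=o(\Delta),\qquad Q=A_4(E\xi^4-3)+A_6(E\xi^3)^2 .$$
By (2.16), $Q$ is a non-zero multiple of the left side of (1.8), so $Q\ne0$. For $p\le4$ we have $\mu_p=o(1/N)$, and this is a contradiction. For $p>4$ the relation for $vN$ is
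$$v^{-1}Q/N+v^{1-p/2}\|K\|_p^p\,\mu_p=o(\Delta).$$
The two relations force $N^{-1}+\mu_p=o(\Delta)$, which is impossible. This proves (2.23), and hence (i) and (ii).

Let $p=2$. Since $\operatorname{var}\bar\xi=1-\tau-(E\bar\xi)^2$ and $N(E\bar\xi)^2\le\tau^2$, Lemma 1 gives
$$\bar m_n-m_*=-\big\{(D^2+o(1))\tau+(c_q+o(1))N^{-2q}\big\}\int_0^1w+O(h).$$
The two terms in braces have the same sign. So (2.22) holds exactly when $L_n(4)\to0$, $\tau=o(h^{1/2})$, and $N^{-2q}=o(h^{1/2})$. All three follow from (1.7). Moreover, $\mu_4\le L_n(4)\le\mu_4+h^{-1/2}\tau$ and
$$nE\min(\xi^2/b_n^2,\xi^4/b_n^4)=N^{-1}E[\xi^4;|\xi|\le N^{1/2}]+\mu_4+h^{-1/2}\tau ,$$
where the first term always tends to zero. This proves (iii).

Let $\xi$ be normal. Then (1.6) holds, and $\operatorname{var}H_n\le C$ by Lemma 2. By uniform integrability we may take $c_n=EH_n$. From (2.3) and (2.4),
$$h^{1/2}EH_n-m_*=E|Z|^p\int_0^1(\sigma_n^p-D^p)w=-(c+o(1))N^{-2q}+O(h)$$
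with $c>0$. This proves (iv). ∎

*Proof of Theorem 4.* Combine (2.19), (2.22), and (2.23), recalling that $\kappa_3>0$. ∎

*Proof of Theorem 5.* Let $\mathcal S_\lambda$ map a data vector to its smoothing spline. The normal equations of (1.2) give
$$\mathcal S_{\lambda'}y-\mathcal S_{\lambda''}y=(\lambda''/\lambda'-1)\,\mathcal S_{\lambda''}(y-\mathcal S_{\lambda'}y), \tag{2.26}$$
where the inner spline is evaluated at the design points. Let $\lambda',\lambda''\in[\lambda/2,2\lambda]$ and $\varepsilon=|\log(\lambda'/\lambda'')|$. By (2.1) and (2.26), the corresponding weights satisfy
$$|a_i(t;\lambda')-a_i(t;\lambda'')|\le C\varepsilon N^{-1/2}e^{-c|t-x_i|/h}.$$
If $u_n$ is the bias, apply (2.26) to $y_i=g(x_i)$. Taking first $\lambda'=\lambda$, we see that A2 holds uniformly on $[\lambda/2,2\lambda]$. It then follows that $|r_n(t;\lambda')-r_n(t;\lambda'')|\le C\varepsilon$.

Let $\bar H_n(\lambda')$ be the statistic at $\lambda'$, with the errors truncated at the fixed level $b_n$. By (2.6), (2.7), and Lemma 2,
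$$\operatorname{var}\bar H_n(\lambda')\le C,\qquad\operatorname{var}\big(\bar H_n(\lambda')-\bar H_n(\lambda'')\big)\le C\varepsilon^{3/2}.$$
The exponent exceeds one. By Kolmogorov's criterion, the continuous processes
$$s\mapsto\bar H_n(\lambda e^s)-E\bar H_n(\lambda e^s),\qquad|s|\le\log2,$$
are equicontinuous in probability. Their values at $\log(\hat\lambda/\lambda)$ and at $0$ therefore differ by $o_P(1)$. With probability tending to one no error is truncated, so the first assertion follows from Theorem 1.

Under the additional assumptions, (2.24) and Theorems 3 and 4 give (1.4) along every deterministic sequence $\lambda'(n)\in[\lambda/2,2\lambda]$. The same limit holds for $\bar H_n(\lambda')$, whose variance is bounded. Hence
$$E\bar H_n(\lambda')-(h')^{-1/2}m_n(\lambda')\to0 .$$
Since the sequence is arbitrary, this convergence is uniform on $[\lambda/2,2\lambda]$. The second assertion follows. ∎
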